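# Minimax Limits for Learning the Common Parameter in Multi-Task Least Squares with Constrained Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a standard model of multi-task learning (MTL), each of $T$ predictors is the sum of a common parameter $\theta$ and a task-specific offset. Liu, Tao, Song and Maybank asked whether $\theta$ can be learned at rate $\mathcal O(1/(nT))$ from $n$ examples per task. We give a negative answer when the offsets are unknown. We consider quadratic loss, binary labels, isotropic features in $\mathbb R^d$, $n\ge d$, $T\ge2$, and offsets in a known compact convex set of diameter $D\le 1/3$. An estimate of $\theta$ is scored by its excess risk after the best offsets have been supplied for free. For fixed $d$ and every such set, the minimax excess risk is of order
$$\frac1{nT}+\min\Big\{D^2,\ \frac1{n\log T}+\frac1{n^2}\Big\}.$$
In the worst case over sets of diameter $D$ it is, up to universal constants,
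$$\frac d{nT}+\min\Big\{D^2,\ \frac{d^2}{n\min\{n,\ d+\log T\}}\Big\},$$
and the dilates of a single polytope attain this order. For that polytope and $D^2\ge d/n$, as many as $e^d$ tasks leave the error at the single-task order $d/n$.

## 1 Introduction

A common argument for MTL is that a shared parameter is informed by all $nT$ examples, and so should be learned far more accurately than anything specific to one task. Liu et al. (2017) studied this argument for the problem
$$\min_{w_1,\dots,w_T,\theta}\ \frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\ell\big(y_{t,i},\langle w_t+\theta,x_{t,i}\rangle\big).\tag{1}$$
For strongly convex losses and similar feature structures, they proved that the learned $\theta$ has uniform stability $\mathcal O(1/T)$. They closed by asking about the rate $\mathcal O(1/(nT))$ for learning $\theta$.

As they observe, problem (1) needs a constraint, since otherwise the offsets absorb $\theta$. Their proofs hold the offsets fixed, and they argue that a constraint is harmless because it reduces the set of possible solutions. However, the constraint also determines which $\theta$ is best. Under a constraint, the best common parameter can be a nonsmooth function of the individual tasks, each of which is seen only $n$ times. The resulting error need not average out over tasks.

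This paper measures that error for constraints of the form $w_t\in W$. The lower bounds apply to all algorithms, and they hold for tasks with identical feature distributions.

### 1.1 Related Work

Many results for MTL bound the error of the complete predictors. Examples are the local Rademacher bounds of Yousefi et al. (2018) and the minimax rates of Duan and Wang (2023). These include the cost of the task-specific parts, so they leave open whether $\theta$ alone is cheap. Tian et al. (2026) give lower bounds for the minimizer of the average risk, which corresponds to $W=\{0\}$ here. Cai et al. (2026) obtain sharp rates for a shared subspace. Hanneke and Xu (2026) prove limits on adaptation when the tasks share an optimal classifier.

Neyman and Scott (1948) showed that task-specific parameters can make the maximum likelihood estimate of a common parameter inconsistent. Chamberlain (2010) showed that identification itself can fail in binary panel models. Our results are finite-sample minimax statements of this kind for (1).

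The closest work in technique concerns nonsmooth functionals. Lepski et al. (1999) and Cai and Low (2011) obtained logarithmic rates from priors with matching moments, and we use their method. For the distribution of the biases of $T$ coins, each tossed $n$ times, Tian et al. (2017) and Vinayak et al. (2019) found the Wasserstein rates $1/n$ and $1/\sqrt{n\log T}$ in different ranges. Dedecker and Michel (2013) treat Wasserstein deconvolution in any fixed dimension. A lower bound for a whole distribution does not give one for $\theta$. We show that every constraint in our class passes the difficulty on to $\theta$, and we determine the worst dependence on dimension.

The codes in our construction are those of Calderbank and Shor (1996). The upper bound combines four known devices:

- the median selection rule of Nemirovski and Yudin (1983);
- a volume argument as in Blum and Kalai (1999);
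- Fourier truncation, used for functional estimation by Zhou and Li (2019);
- the Poisson estimator of an exponential (Wagner, 1988).

### 1.2 Main Contributions

Our results hold for quadratic loss, isotropic features, $n\ge d$, $T\ge2$, and compact convex $W$ of diameter $D\le1/3$.

1. For fixed $d$, we determine the minimax rate for every $W$. As $T\to\infty$, the rate $\mathcal O(1/(nT))$ is attainable if and only if $D^2=\mathcal O(1/(nT))$.
2. We determine the worst case over $W$ up to universal constants, jointly in $d,D,n,T$. Exponentially many tasks can be needed to improve on the order $d/n$.
3. Exponentially many tasks can be needed even when every task satisfies the constraint exactly. A weaker logarithmic lower bound also holds in that case.

Section 2 defines the problem, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{TV}$ is total variation distance. The letters $c,C$ denote positive universal constants that may change between occurrences.

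Task $t$ is a distribution $\mu_t$ on $\mathbb R^d\times\{-1,+1\}$ with $E\,xx^\top=I$. The learner receives $n$ independent examples from each task, independently across tasks. We call $h_t=E_{\mu_t}[yx]$ the predictor of the task, because
$$E_{\mu_t}(y-\langle h,x\rangle)^2=1-\|h_t\|^2+\|h-h_t\|^2 .$$

Let $W\subset\mathbb R^d$ be a known nonempty compact convex set. Let $P$ be the projection onto $W$, and put $\phi(u)=\|u-Pu\|^2$. Minimizing the population version of (1) over $w_t\in W$ gives, up to an additive constant,
$$F(\theta)=\frac1T\sum_{t=1}^T\phi(h_t-\theta).$$

**Definition 1 (Excess risk of the common parameter)** *Put $\mathcal E(\theta)=F(\theta)-\min F$ and*
$$\mathcal M(W,n,T)=\inf_{\hat\theta}\ \sup_{\mu_1,\dots,\mu_T}E\,\mathcal E(\hat\theta),$$
*where the infimum is over all algorithms, including randomized ones.*

**Remark 1** The question of Liu et al. does not specify an error criterion for unknown offsets. Definition 1 is our formalization. It is lenient, since the learner is not charged for estimating any offset.

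The function $\phi$ is convex, and its gradient $2(u-Pu)$ is $2$-Lipschitz. Hence
$$\tfrac14\|\nabla\phi(u)-\nabla\phi(u')\|^2\le\phi(u)-\phi(u')-\langle\nabla\phi(u'),u-u'\rangle\le\|u-u'\|^2.\tag{2}$$
The same inequalities hold for $F$. For every minimizer $\theta^*$ of $F$, they give
$$\tfrac14\|\nabla F(\theta)\|^2\le\mathcal E(\theta)\le\|\theta-\theta^*\|^2.\tag{3}$$
Our lower bounds therefore also apply to the squared distance from the set of minimizers.

All the lower bounds use tasks of the following form.

**Definition 2 (Basic task)** *Fix an orthonormal basis $e_1,\dots,e_d$, and let $|\langle h,e_j\rangle|\le d^{-1/2}$ for all $j$. In the basic task with predictor $h$, the feature $x$ is uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$, and $E[y\mid x]=\langle h,x\rangle$.*

**Remark 2** Basic tasks fit the hypotheses of Liu et al. The quadratic loss is strongly convex, and it is Lipschitz on bounded predictions. Their Assumption 1 asks that every feature be a combination of sampled features, with coefficient norm at most $r$ and a small error.

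Suppose each $\sqrt d\,e_j$ occurs at least $n/(2d)$ times in each task. Every feature is the average of its copies, so the assumption holds with zero error and $r^2=2d/n$. This event has positive probability when $n\ge d$. Its probability is at least $1-dTe^{-n/(8d)}$, and it is certain when $d=1$. We prove the lower bounds conditionally on arbitrary values of the features, so they also hold conditionally on this event.

## 3 Main Results

Throughout the rest of the paper, $n\ge d$, $T\ge2$ and $0\le D\le1/3$. Some upper limit on $D$ is necessary: since $\|h_t\|\le1$, the choice $\theta=0$ is optimal when $W$ is the unit ball. Write
$$\psi_d=\frac{d^2}{n\min\{n,\ d+\log T\}} .$$

### 3.1 Lower Bounds

**Theorem 1 (Every constraint)** *For every compact convex $W\subset\mathbb R^d$ of diameter $D$,*
$$\mathcal M(W,n,T)\ge c\Big(\frac d{nT}+\min\{D^2,\psi_1\}\Big).$$

The proof is in Section 4.2.

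**Remark 3** For fixed $n$ and $D>0$, the risk stays above $c\min\{D^2,n^{-2}\}$ as $T\to\infty$. Thus even the rate $\mathcal O(1/T)$ fails for $\mathcal E$. This does not contradict the stability bound of Liu et al., in which the offsets are given.

**Theorem 2 (The hardest constraint)** *For every $d$ there is a centrally symmetric polytope $W_d\subset\mathbb R^d$ of diameter $1$ such that, for all $D,n,T$ in the stated range,*
$$\mathcal M(DW_d,n,T)\ge c\Big(\frac d{nT}+\min\{D^2,\psi_d\}\Big).$$

The proof is in Section 4.3.

**Remark 4** If $D^2\ge d/n$ and $T\le e^d$, this bound has order $d/n$, the cost of learning a whole predictor from one task. In the construction of Section 4.3, $F$ has a minimizer on a known line. One shared scalar can therefore cost as much as $d$ unshared parameters.

Call the tasks *well specified* if $\min F=0$, that is, if $h_t\in\theta^*+W$ for all $t$. The negative answer persists under this restriction.

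**Proposition 1** *Let $T\ge4$, and let $\mathcal M_0$ be the minimax risk over well-specified tasks.*

*(a) If $d\ge4$ and $T\le e^d$, then $\mathcal M_0(DW_d,n,T)\ge c\min\{D^2,d/n\}$.*

*(b) For every compact convex $W$ of diameter $D$, with $k=\min\{n,1+\log T\}$,*
$$\mathcal M_0(W,n,T)\ge c\min\Big\{\frac{D^2}{k^4},\frac1{nk^3}\Big\}.$$

The proof is in Section 4.4.

### 3.2 A Matching Upper Bound

**Theorem 3** *For every compact convex $W\subset\mathbb R^d$ of diameter $D$,*
$$\mathcal M(W,n,T)\le C\Big(\frac d{nT}+\min\{D^2,\psi_d\}\Big).$$

The proof is in Section 4.5. It uses no property of the features beyond $E\,xx^\top=I$. We make no claim about computational efficiency.

**Remark 5** Theorems 2 and 3 match up to universal constants. Since $\psi_d\le d^2\psi_1$, Theorems 1 and 3 match for every $W$ when $d$ is fixed. Since $nT\psi_1\to\infty$ as $T\to\infty$, the first contribution in Section 1.2 follows.

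Theorem 1 is also sharp in $d$, because a segment attains it. For a segment, $F$ splits into a one-dimensional problem and a quadratic on the orthogonal complement. Apply Theorem 3 with $d=1$ to the former, and use the pooled mean of $yx$ for the latter.

## 4 Proof

### 4.1 Used Tools

We first bound the effect of moving the predictors. Given vectors $\tilde h_t$, define $\tilde F$ and $\tilde{\mathcal E}$ with $\tilde h_t$ in place of $h_t$, and let $\tilde\theta$ minimize $\tilde F$. Put $\delta_t=h_t-\tilde h_t$, $\Delta=\frac1T\sum_t\|\delta_t\|^2$, and
$$g_{t,\theta}=\nabla\phi(\tilde h_t-\theta)-\nabla\phi(\tilde h_t-\tilde\theta),$$
$$R_{t,\theta}(\delta)=\phi(\tilde h_t-\theta+\delta)-\phi(\tilde h_t-\theta)-\langle\nabla\phi(\tilde h_t-\theta),\delta\rangle .$$
Then $F$ differs by a constant from
$$G(\theta)=\tilde F(\theta)+\frac1T\sum_t\big[\langle g_{t,\theta},\delta_t\rangle+R_{t,\theta}(\delta_t)\big].\tag{4}$$
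By (2) and $\nabla\tilde F(\tilde\theta)=0$,
$$0\le R_{t,\theta}(\delta)\le\|\delta\|^2,\qquad \frac1T\sum_t\|g_{t,\theta}\|^2\le4\tilde{\mathcal E}(\theta).\tag{5}$$

**Lemma 1** *We have $\mathcal E\le2\tilde{\mathcal E}+3\Delta$ and $\tilde{\mathcal E}\le2\mathcal E+3\Delta$.*

*Proof.* By (5), the averaged linear term in (4) has absolute value at most $2(\tilde{\mathcal E}\Delta)^{1/2}\le\tilde{\mathcal E}+\Delta$. Hence $-\Delta\le G-\min\tilde F\le2\tilde{\mathcal E}+2\Delta$. This gives the first claim, and the second follows by symmetry. □

The next lemma gives two laws with many equal moments, one close to $0$ and the other close to a random sign. Fix $K=10^7$.

**Lemma 2** *For every integer $q\ge1$ there are symmetric laws $\nu_0,\nu_1$ on $[-2Kq,2Kq]$ with equal moments up to order $2q$ and*
$$E_{\nu_0}|X|\le3/K,\qquad E_{\nu_1}(|X|-1)\le3/K .$$
*The law $\nu_1$ is supported on $\{|X|\ge1\}$, and $\nu_0$ is supported on $\{0\}\cup\{|X|\ge1\}$.*

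*Proof.* Take nodes $x_0=0$ and $x_j=K(2j-1)$ for $1\le j\le q$, and put
$$L_j=\prod_{0\le i\le q,\ i\ne j}\frac{1-x_i^2}{x_j^2-x_i^2}.$$
Lagrange interpolation gives $p(1)=\sum_jL_jp(x_j)$ for even polynomials $p$ of degree at most $2q$. We have $L_0>0$. For $j\ge1$ we have $|L_j|\le l_j/x_j^2$, where
$$l_j=\prod_{1\le i\le q,\ i\ne j}\frac{(2i-1)^2}{4|j-i|(j+i-1)}=\frac{((2q-1)!!)^2}{4^{q-1}(2j-1)(q-j)!\,(q+j-1)!}\le\frac{l_1}{2j-1}.$$
Moreover, $l_1=\prod_{i=2}^q\big(1+\frac1{4i(i-1)}\big)<2$. Thus $\sum_j|L_j|x_j\le\frac2K\sum_{j\ge1}(2j-1)^{-2}\le3/K$.

Let $\alpha_x$ be the uniform law on $\{x,-x\}$. The signed measure $\alpha_1-\sum_jL_j\alpha_{x_j}$ annihilates polynomials of degree at most $2q$. Its positive and negative parts have the same mass, which is at least $1$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively. □

**Lemma 3** *Let $1\le q\le N$ be integers. Let $X$ have one of two laws on $[-1,1]$ with equal moments up to order $q$. Given $X$, observe at most $N$ independent signs $y_i$ with means $\beta_i+\gamma_iX$, where $|\beta_i|\le\frac12$ and $|\gamma_i|\le\frac18\sqrt{q/N}$. Then the two laws of the observations satisfy $\mathrm{TV}\le\frac12\,4^{-q}$. They coincide if $q=N$.*

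*Proof.* Relative to the product law with means $\beta_i$, the conditional density is
$$\prod_i\Big(1+\gamma_iX\,\frac{y_i-\beta_i}{1-\beta_i^2}\Big).$$
Under that product law, the fractions are independent and centered, with variance at most $4/3$. Expand the product. Terms of degree at most $q$ cancel in the difference of the two mixtures, which proves the last claim. The remaining terms are orthogonal, so the squared $L_2$ norm of the difference is at most
$$4\sum_{l>q}\Big(\frac{eN}q\Big)^l\Big(\frac43\cdot\frac q{64N}\Big)^l\le4\sum_{l>q}16^{-l}\le16^{-q}.$$
Total variation is at most half the $L_2$ norm. □

**Lemma 4** *For every $m\ge1$ there are a subspace $\mathcal C_+\subset\mathbb F_2^m$ and a word $\omega^*$ such that all words in*
$$\mathcal C_-=\omega^*+\mathcal C_+\qquad\text{and}\qquad\mathcal B=\{S\in\mathcal C_+^\perp:S\cdot\omega^*=1\}$$
*have Hamming weight at least $m/16$.*

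*Proof.* Choose a uniformly random ordered basis of $\mathbb F_2^m$. Let its first $\lceil m/2\rceil-1$ vectors span $\mathcal C_+$, and let the next be $\omega^*$. The sets $\mathcal C_-$ and $\mathcal B$ each have at most $2^{m/2}$ elements. These elements are fixed nonzero combinations of the basis and of its dual basis, respectively, so each is a uniform nonzero word.

For $m\le16$, every nonzero word has the required weight. For $m>16$, the binary entropy bound shows that at most a fraction $2^{-0.66m}$ of nonzero words fail. The total failure probability is then at most $2^{1-0.16m}<1$. □

We identify the indices $b=\pm$ with $\pm1$.

**Lemma 5** *Let $f$ be a unit vector, and let $\pi_+,\pi_-$ be priors on $T$-tuples of basic tasks with a common basis. Suppose that, for all values of the features, the two laws of the labels satisfy $\mathrm{TV}\le1/10$. Suppose also that, for each $b$, with $\pi_b$-probability at least $9/10$,*
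$$\mathcal E(\theta)\ge\kappa\quad\text{whenever}\quad b\langle\theta,f\rangle\ge0.\tag{6}$$
*Then every algorithm has expected excess risk at least $\kappa/3$ on some tuple in the support of the priors.*

*Condition (6) holds with $\kappa=a^2/4$ if $b\langle\nabla F(0),f\rangle\ge a\ge0$ and*
$$F(\theta)\ge F(\langle\theta,f\rangle f)\quad\text{for all }\theta.\tag{7}$$

*Proof.* The probabilities of $\{b\langle\hat\theta,f\rangle\ge0\}$ under the two priors sum to at least $9/10$. Discarding the tuples that violate (6) leaves a sum of at least $7/10$. The average risk is therefore at least $7\kappa/20$.

For the last claim, (7) and convexity give $F(\theta)\ge F(0)$ when $b\langle\theta,f\rangle\ge0$. By (3), $\mathcal E(0)\ge a^2/4$. □

### 4.2 Proof of Theorem 1

Translating $W$ only translates $F$. We may therefore assume that $\pm Dv/2\in W$ for a unit vector $v$. Then $W$ lies within distance $D$ of both points, and hence in the slab $|\langle w,v\rangle|\le D/2$. Writing $[\beta]$ for $\beta$ clipped to $[-D/2,D/2]$, we obtain
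$$P(\beta v)=[\beta]v,\qquad\phi(u)\ge\phi(\langle u,v\rangle v).\tag{8}$$
Choose the basis in Definition 2 so that $v=d^{-1/2}\sum_je_j$. A basic task with predictor $\beta v$ then has label mean $\beta$ at every feature. It suffices to prove the two terms of the bound separately.

**The term $d/(nT)$.** Let $\gamma=\frac18\sqrt{d/(nT)}$, and draw $\theta^*$ uniformly from $\{\pm\gamma/\sqrt d\}^d$. Use $\lfloor T/2\rfloor$ pairs of tasks with predictors $\theta^*\pm\frac{3D}2v$. Give any remaining task the predictor $\theta^*$.

Put $u=\theta-\theta^*$. Since $(r-D)_+^2\ge r^2/2-D^2$ for $r\ge0$,
$$\phi\big(\pm\tfrac{3D}2v-u\big)\ge\big(\|\pm2Dv-u\|-D\big)_+^2\ge D^2\mp2D\langle u,v\rangle+\tfrac12\|u\|^2,$$
with equality at $u=0$. Hence $\mathcal E(\theta)\ge\|\theta-\theta^*\|^2/3$.

Fix the features. At least half of the coordinates are observed at most $2nT/d$ times. All label means lie in $[-5/8,5/8]$, so flipping a coordinate of $\theta^*$ contributes Kullback–Leibler divergence at most $7\gamma^2$ per observation of it. For each such coordinate the total divergence is below $1/2$, and Pinsker's inequality gives $\mathrm{TV}\le1/2$. Any algorithm thus gets its sign wrong with probability at least $1/4$. It follows that $E\|\hat\theta-\theta^*\|^2\ge\gamma^2/8$.

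**The term $\min\{D^2,\psi_1\}$.** For $T<4$ this follows from the first term. For $T\ge4$, set
$$N=2n,\qquad q=\min\{N,\lceil\log(10T)\rceil\},\qquad s=\min\Big\{D,\frac1{16K\sqrt{qN}}\Big\}.$$
Form $\lfloor T/4\rfloor$ independent groups of four tasks, with predictors
$$(D/2\pm sX)v,\qquad(-D/2\pm sX')v.$$
Here $(X,X')$ has law $\nu_0\otimes\nu_1$ under $\pi_+$ and law $\nu_1\otimes\nu_0$ under $\pi_-$. The remaining tasks have predictor $0$.

Each variable affects $N$ labels. Apply Lemma 3 to each variable divided by $2Kq$. The laws of all the labels either coincide or satisfy $\mathrm{TV}\le T4^{-q}\le1/10$.

By (8), condition (7) holds with $f=v$. Writing $h_t=\beta_tv$, we have
$$\langle\nabla F(0),v\rangle=\frac2T\sum_t([\beta_t]-\beta_t).$$
Consider $\pi_+$. A group with $X=0$ and $|X'|=1$ contributes exactly $s$ to the sum. The map $\beta\mapsto[\beta]-\beta$ is $1$-Lipschitz, so a general group contributes at least $s-2s(|X|+|X'|-1)$. The subtracted term is nonnegative and has mean at most $12s/K$.

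By Markov's inequality, the average contribution is at least $s/2$ with probability at least $9/10$. In that case $\langle\nabla F(0),v\rangle\ge s/8$. The prior $\pi_-$ is the mirror image. Lemma 5 gives the lower bound $cs^2\ge c\min\{D^2,\psi_1\}$. □

### 4.3 Proof of Theorem 2

Theorem 1 supplies the term $d/(nT)$. It also covers $T<4$, because $\psi_d\le d/n$. For $d\le3$ it covers any centrally symmetric polytope of diameter $1$, because $\psi_d\le9\psi_1$. We now treat $d,T\ge4$.

**The polytope.** Put $m=\lfloor d/4\rfloor$, so that $d\le7m$. Divide the first $2m$ coordinates into $m$ blocks of two, and set
$$v=m^{-1/2}\sum_{j=2m+1}^{3m}e_j,\qquad f=m^{-1/2}\sum_{j=3m+1}^{4m}e_j,\qquad\eta=\tfrac18 .$$
For $\omega\in\mathbb F_2^m$, let $A(\omega)$ be the set of unit vectors whose $j$-th block is $m^{-1/2}(\pm1,0)$ if $\omega_j=0$ and $m^{-1/2}(0,\pm1)$ if $\omega_j=1$. With the codes of Lemma 4, put $A_b=\bigcup_{\omega\in\mathcal C_b}A(\omega)$. Then
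$$\langle z,z'\rangle\le15/16\qquad(z\in A_+,\ z'\in A_-).\tag{9}$$
Let $V$ be the convex hull of the points
$$\pm2v\qquad\text{and}\qquad z\pm(v+\eta bf)\quad(b=\pm,\ z\in A_b).$$
It is centrally symmetric and has diameter $4$. Define $W_d=V/4$. Thus $W=DW_d=\rho V$ with $\rho=D/4$.

The polytope has two commuting orthogonal symmetries that fix $f$. The first negates coordinates $1,\dots,2m$. The second negates coordinates $2m+1,\dots,3m$ and swaps the two coordinates of each block $j$ with $\omega^*_j=1$, so it exchanges $A_+$ and $A_-$. Let $\Gamma$ be the group of order four that they generate.

**The projection reveals $b$.** For $z\in A_b$, put $r=(1+\eta^2)z+v-\eta bf$. We claim that
$$\langle r,w-2\rho v\rangle\le0\qquad\text{for all }w\in W.\tag{10}$$
It suffices to check the generating points with $\rho=1$. Let $z'\in A_{b'}$.

- At $z'+v+\eta b'f$, the left side is $(1+\eta^2)\langle z,z'\rangle-1-\eta^2bb'$. This is nonpositive if $b'=b$. By (9), it is at most $2\eta^2-1/16<0$ if $b'=-b$.
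- At $z'-v-\eta b'f$, it is at most $2\eta^2-2$.
- At $2v$ and $-2v$, it is $0$ and $-4$.

Let $0\le s\le\rho$, $h^0=2\rho v+sz$ and $t_0=s/(2+\eta^2)$. The point $2\rho v+t_0(z-v+\eta bf)$ lies in $W$, attains equality in (10), and equals $h^0-t_0r$. It is therefore $Ph^0$, and
$$b\langle Ph^0,f\rangle=\eta t_0\ge s/24 .$$

This inequality survives small perturbations in $\ell_1$. Let $h=h^0+s\xi$, with $\xi$ supported on the first $2m$ coordinates. Put $\chi=\|\xi\|_1/\sqrt m$ and $p=\|Ph-Ph^0\|$. Checking the generating points shows that
$$\sqrt m\max_{j\le2m}|w_j|\le2\rho-\langle w,v\rangle\qquad(w\in W).$$
The right side equals $t_0$ at $Ph^0$ and is at most $t_0+p$ at $Ph$. Firm nonexpansiveness of $P$ gives
$$p^2\le s\langle\xi,Ph-Ph^0\rangle\le s\chi(2t_0+p)\le s\chi(s+p).$$
Hence $p\le s(\chi+\sqrt\chi)$, and
$$b\langle Ph,f\rangle\ge s\big(\tfrac1{24}-\chi-\sqrt\chi\big).\tag{11}$$

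**The priors.** Set
$$N=\Big\lceil\frac{128n}m\Big\rceil,\qquad q=\min\Big\{N,\Big\lceil32+\frac{32\log(10T)}m\Big\rceil\Big\},\qquad s=\min\Big\{\rho,\frac1{48K\sqrt{qN}}\Big\}.$$
We have $N\le Cn/d$ and $q\le C\min\{n,d+\log T\}/d$. Therefore $s^2\ge c\min\{D^2,\psi_d\}$.

Under $\pi_b$, form $\lfloor T/4\rfloor$ independent groups as follows. Draw $\omega$ uniformly from $\mathcal C_b$. Independently for each block, draw $(X_j,X_j')$ from $\nu_1\otimes\nu_0$ if $\omega_j=0$, and from $\nu_0\otimes\nu_1$ otherwise. The four predictors of the group are the images under $\Gamma$ of
$$h=2\rho v+\frac s{\sqrt m}(X_1,X_1',\dots,X_m,X_m',0,\dots,0).$$
The remaining tasks have predictor $0$. Since $\sqrt{d/m}<3$, all label means lie in $[-1/2,1/2]$.

The function $F$ is convex and $\Gamma$-invariant. Averaging $\theta$ over $\Gamma$ removes its first $3m$ coordinates without increasing $F$. The remaining component orthogonal to $f$ is orthogonal to $W$ and to all the predictors, so removing it cannot increase $F$ either. This proves (7).

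Let $z\in A(\omega)$ carry the signs of the variables drawn from $\nu_1$. Then $h=2\rho v+s(z+\xi)$ with $E\chi\le6/K$, so $E(\chi+\sqrt\chi)\le1/480$. With probability at least $9/10$, the average of $\chi+\sqrt\chi$ over the groups is at most $1/48$. All predictors are orthogonal to $f$, and at least half of the tasks belong to groups. On this event, (11) gives
$$b\langle\nabla F(0),f\rangle=\frac2T\sum_tb\langle Ph_t,f\rangle\ge s/48 .$$

**The labels hide $b$.** Fix the features of one group. Labels at coordinates beyond $2m$ are independent of the rest and have the same law under both priors. Given $\omega$, the labels of different blocks are independent. Let $Q_{j,\omega_j}$ be the law of those in block $j$.

Each label in block $j$ has mean $\pm s\sqrt{d/m}\,X_j$ or $\pm s\sqrt{d/m}\,X_j'$, and which of these applies does not depend on $b$. Call a block *light* if it has at most $N$ labels. For a light block, two applications of Lemma 3 give $\mathrm{TV}(Q_{j,0},Q_{j,1})\le4^{-q}$. The group has $4n$ labels, so at most $m/32$ blocks are not light.

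Write $Q_{j,\omega_j}=\bar Q_j+(-1)^{\omega_j}J_j$, where $\bar Q_j$ is the average of the two laws and $\|J_j\|_1=\mathrm{TV}(Q_{j,0},Q_{j,1})$. Let $Q_b$ be the joint law of the blocks under $\pi_b$. Identify words with their supports. Expanding the product and averaging over each coset gives
$$Q_+-Q_-=2\sum_{S\in\mathcal B}\ \bigotimes_{j\in S}J_j\otimes\bigotimes_{j\notin S}\bar Q_j .$$
Every $S\in\mathcal B$ contains at least $m/32$ light blocks. Consequently,
$$\mathrm{TV}(Q_+,Q_-)\le2^m\Big(\max_{j\text{ light}}\mathrm{TV}(Q_{j,0},Q_{j,1})\Big)^{m/32}.\tag{12}$$
This is zero if $q=N$. Otherwise it is at most $2^m4^{-qm/32}\le1/(10T)$. Summing over the groups and applying Lemma 5 gives $\mathcal M\ge cs^2$. □

### 4.4 Proof of Proposition 1

**(a)** Keep $m,N,\rho,\Gamma$ from Section 4.3. Let $s=\min\{\rho,c_0/\sqrt N\}$, with $c_0$ a small universal constant. In each group, draw $\omega$ uniformly from $\mathcal C_b$ and $z$ uniformly from $A(\omega)$. Use the four images of $h=2\rho v+s(z-v)$ as predictors, and give the remaining tasks predictor $0$.

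For $\theta^*=-bs\eta f$, we have $h-\theta^*=2\rho v+s(z-v+\eta bf)\in W$. Averaging generating points shows that $\pm\rho\eta f\in W$, so $-\theta^*\in W$ as well. The tasks are therefore well specified.

The vector $r$ in (10) satisfies $\|r\|\le2$ and $\langle r,h-2\rho v\rangle=s\eta^2$. Hence $F(0)\ge s^2\eta^4/8$. Condition (7) holds as before. Convexity along $\mathbb Rf$, with $F(\theta^*)=0$, now gives (6) with $\kappa=s^2\eta^4/8$.

By Pinsker's inequality, both laws of a light block are within total variation $3s\sqrt N$ of the uniform law. The right side of (12) is thus at most $2^m(6c_0)^{m/32}$. For small enough $c_0$, this is at most $e^{-7m}/10\le1/(10T)$. Lemma 5 proves (a).

**(b)** Keep the normalization of Section 4.2 and its values of $N$ and $q$. Put
$$s=(2Kq)^{-2}\min\Big\{D,\tfrac18\sqrt{q/N}\Big\}.$$
Use $\lfloor T/2\rfloor$ independent pairs of tasks with predictors
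$$\Big(\frac{D+s}2-sX^2\Big)v,\qquad\Big(-\frac{D+s}2+sX'^2\Big)v.$$
Here $(X,X')$ has law $\nu_1\otimes\nu_0$ under $\pi_+$ and law $\nu_0\otimes\nu_1$ under $\pi_-$. Any remaining task has predictor $0$. By Lemma 2, all predictors under $\pi_b$ lie in $-bsv/2+[-D/2,D/2]v$, so the tasks are well specified.

Lemma 3 applies to $X^2/(2Kq)^2$ and $X'^2/(2Kq)^2$, and gives $\mathrm{TV}\le1/10$ for the full sample. With probability at least $9/10$, at least half of the variables drawn from $\nu_0$ vanish. By (8), each corresponding task has $\phi(h_t-\theta)\ge s^2/4$ whenever $b\langle\theta,v\rangle\ge0$. Thus (6) holds with $\kappa=s^2/24$. Since $q\le Ck$, Lemma 5 proves (b). □

### 4.5 Proof of Theorem 3

Fix $w_0\in W$, and let $\hat\theta$ be the pooled mean of $yx$ minus $w_0$. The equation $\nabla F(\theta^*)=0$ shows that $\frac1T\sum_th_t-\theta^*\in W$. By (3), $E\,\mathcal E(\hat\theta)\le d/(nT)+D^2$. It remains to find an algorithm with risk at most $C\psi_d$.

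Put $k=\min\{n,d+\log T\}$, and let $C_0\ge10$ be a large universal constant. If $k\le C_0d$, take $\tilde h_t$ to be the sample mean of $yx$ in task $t$ and output $\tilde\theta$. By Lemma 1, the risk is at most $3d/n\le3C_0\psi_d$.

From now on assume $k>C_0d$, so that $n\ge k$ and $T\ge e^{k/2}$. Reserve $n'=\lfloor n/2\rfloor$ examples from each task. The other examples will produce a finite list of candidates, and the reserved ones will select among them.

**Initial estimates.** From the unreserved examples of task $t$, compute five independent means of $yx$, each from $\lfloor n/10\rfloor$ examples. Let $\tilde h_t$ be the mean at the center of the smallest ball that is centered at one of the five and contains three of them.

If three means are within distance $a$ of $h_t$, then $\|\delta_t\|\le3a$. Chebyshev's inequality therefore gives
$$\Pr\{\|\delta_t\|>3a\}\le10\Big(\frac{20d}{na^2}\Big)^3 .$$
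Integrating, we obtain $E\|\delta_t\|^4\le\tau^2$, where $\tau=C_1d/n$ for a universal $C_1$. Hence $E\Delta^2\le\tau^2$. By independence across tasks, $\Pr\{\Delta>2\tau\}\le1/T$.

**Candidates.** The set $\Theta=\{\tilde{\mathcal E}\le6\tau\}$ is compact and convex, with nonempty interior. Draw $M=\lceil k(k/d)^d\rceil$ independent uniform points $\theta_1,\dots,\theta_M$ from it. By Lemma 1, $\mathcal E\le12\tau+3\Delta$ on $\Theta$.

If $\Delta\le2\tau$, the same lemma gives $\theta^*\in\Theta$. Convexity then gives $\mathcal E\le18\tau d/k$ on $(1-d/k)\theta^*+(d/k)\Theta$. This subset of $\Theta$ has relative volume $(d/k)^d$, so all the candidates miss it with probability at most $e^{-k}$. Applying Cauchy–Schwarz on the two exceptional events, we get
$$E\min_l\mathcal E(\theta_l)\le18\tau d/k+15\tau\sqrt{1/T+e^{-k}}\le C\psi_d.\tag{13}$$

**Smoothing the remainder.** Condition on the initial estimates and the candidates. Fix a candidate $\theta$ and drop it from the subscripts in (4). Put
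$$\Lambda=\sqrt{k/n},\qquad\lambda=n'/8,\qquad\Omega=\sqrt{\lambda k/(8d)} .$$

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Set $R^\circ_t(\delta)=\zeta(\|\delta\|^2/\Lambda^2)R_t(\delta)$. By (5),
$$|R_t(\delta)-R_t^\circ(\delta)|\le\|\delta\|^4/\Lambda^2 .$$
On the support of the cutoff we have $R_t\le4\Lambda^2$ and $\|\nabla R_t\|\le4\Lambda$. The gradient and Hessian of the cutoff have norms at most $C/\Lambda$ and $C/\Lambda^2$. By the product rule, $\nabla R_t^\circ$ is $C$-Lipschitz.

Let $U$ have independent coordinates with density proportional to $(\sin(u/4)/u)^4$. Each coordinate is symmetric, has finite variance, and has characteristic function supported in $[-1,1]$. Put $R_t^*(\delta)=E_UR_t^\circ(\delta+U/\Omega)$. Taylor's formula gives
$$|R^*_t-R^\circ_t|\le Cd/\Omega^2\le C\psi_d .$$
By Fourier inversion,
$$R_t^*(\delta)=\int_{[-\Omega,\Omega]^d}a_t(\xi)e^{\mathrm i\langle\xi,\delta\rangle}\,d\xi,\qquad|a_t|\le(2\pi)^{-d}\|R^\circ_t\|_{L_1},$$
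and $a_t$ is known to the learner. A ball of radius $2\Lambda$ has volume at most $(C\Lambda/\sqrt d)^d$, and $\Lambda\Omega/\sqrt d\le k/d$. If $C_0$ is large enough, then
$$\int|a_t|\le4\Lambda^2(Ck/d)^d\le B:=\frac{4k}n\,e^{k/100},\qquad M\le2ke^{k/100}.\tag{14}$$

**Estimating the exponentials.** Let $Z_{t,1},\dots,Z_{t,n'}$ be the reserved vectors $yx$, with average $\bar Z_t$. Draw independent Poisson variables $N_t$ of mean $\lambda$. Define
$$Y_t(\xi)=\prod_{j=1}^{N_t}\Big(1+\frac{\mathrm i\langle\xi,Z_{t,j}\rangle}\lambda\Big)\ \text{ if }N_t\le n',\qquad Y_t(\xi)=0\ \text{ otherwise}.$$
With an unlimited supply of examples, the untruncated product would have mean $e^{\mathrm i\langle\xi,h_t\rangle}$ and second absolute moment $e^{\|\xi\|^2/\lambda}$. On $[-\Omega,\Omega]^d$ the latter is at most $e^{k/8}$. Also, $\Pr\{N_t>n'\}\le e^{(e-1)\lambda-n'}\le e^{-k/4}$. On this cube, Cauchy–Schwarz gives
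$$E|Y_t(\xi)|^2\le e^{k/8},\qquad|EY_t(\xi)-e^{\mathrm i\langle\xi,h_t\rangle}|\le e^{-k/16}.\tag{15}$$

**Selection.** Estimate $G(\theta)$ by
$$\hat G(\theta)=\tilde F(\theta)+\frac1T\sum_t\Big[\langle g_t,\bar Z_t-\tilde h_t\rangle+\mathrm{Re}\int a_t(\xi)e^{-\mathrm i\langle\xi,\tilde h_t\rangle}Y_t(\xi)\,d\xi\Big].$$
For every candidate, the absolute conditional bias is at most
$$\frac1{T\Lambda^2}\sum_t\|\delta_t\|^4+C\psi_d+Be^{-k/16}.$$
This quantity does not depend on the candidate, and its expectation is at most $C\psi_d$.

The summands of $\hat G(\theta)$ are conditionally independent. By (5), (14) and (15), its conditional variance is at most
$$\sigma_*^2=\frac2T\Big(\frac{24\tau}{n'}+B^2e^{k/8}\Big).$$
The expected largest deviation from the conditional mean, over all candidates, is therefore at most
$$\sqrt M\,\sigma_*\le\frac{Ck^{3/2}}n\,e^{-k/6}\le\frac C{nk}.$$
Thus $E\max_l|\hat G(\theta_l)-G(\theta_l)|\le C\psi_d$.

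Output a candidate $\hat\theta$ that minimizes $\hat G$. Since $F-G$ is constant,
$$\mathcal E(\hat\theta)\le\min_l\mathcal E(\theta_l)+2\max_l|\hat G(\theta_l)-G(\theta_l)| .$$
Together with (13), this proves the theorem. □

## 5 Conclusions

For isotropic multi-task least squares with offsets in a compact convex set of diameter at most $1/3$, we determined how fast the common parameter can be learned. In fixed dimension and as $T$ grows, the rate $1/(nT)$ requires the diameter to be of order $1/\sqrt{nT}$ or less. For a fixed set with more than one point, the gain from additional tasks is at most logarithmic and stops at order $1/n^2$. In high dimension, a gain over $d/n$ can require exponentially many tasks.

These conclusions concern a constraint imposed on each offset separately. With the squared Euclidean penalty of Evgeniou and Pontil (2004), the best common parameter in our model is the mean of the $h_t$, and pooling attains $d/(nT)$. We have not treated constraints that couple the offsets, such as a trace norm bound.

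The exact rate for well-specified tasks remains open. For fixed $d$, fixed $W$ with $0<D\le1/3$, and $n$ large compared with $\log T$, our bounds place it between $1/(n\log^3T)$ and $1/(n\log T)$.
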